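\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newtheorem{problem}{Problem}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Rmax}{\R_{\max}}

\title{Tropical pseudolinear and pseudoquadratic optimization by mean-payoff games: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short self-contained proof of the solution, due to Parsons, Sergeev and Wang, of tropical pseudolinear and pseudoquadratic optimization with two-sided constraints. One observation replaces the theorems on mean-payoff games that they use: for a monotone map $f$, a violated inequality $z_j\le f_j(z)$ that is repaired only halfway stays violated.
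\end{abstract}

\section{Introduction}

Two lines of work meet in tropical optimization. In the first, the constraints are special and the optimum has a closed form, as in the papers of Krivulin~\cite{Kri12,Kri13a,Kri13b}. In the second, the constraints are general two-sided systems and the optimum is found iteratively, as in the bisection method in Butkovi\v{c}~\cite{But}. Akian, Gaubert and Guterman~\cite{AGG} identified such systems with mean-payoff games (MPG), and Gaubert, Katz and Sergeev~\cite{GKS} derived certificates and a Newton method for tropical linear-fractional programming. Parsons, Sergeev and Wang~\cite{PSW} carried this over to Krivulin's objective functions. Our purpose is to simplify the proof of their result.

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$ on $\Rmax=\R\cup\{-\infty\}$, and use the same signs for the induced matrix operations, with unit matrix $I$. We put $a^-=-a$, also for $a=\pm\infty$, and $x^-$ is the row vector $(x_j^-)$. The data are $U,V\in\Rmax^{m\times n}$, $b,d\in\Rmax^m$, $C\in\Rmax^{n\times n}$, $p\in\Rmax^n$ and $q\in(\R\cup\{+\infty\})^n$. A vector $x\in\R^n$ is \emph{feasible} if
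\[
U\otimes x\oplus b\le V\otimes x\oplus d .
\]

\begin{problem}[Pseudolinear]\label{prob:lin}
Minimize $F(x)=x^-\otimes p\oplus q^-\otimes x$ over the feasible $x$.
\end{problem}

\begin{problem}[Pseudoquadratic]\label{prob:quad}
Minimize $F(x)=x^-\otimes C\otimes x\oplus x^-\otimes p\oplus q^-\otimes x$ over the feasible $x$.
\end{problem}

The main result of~\cite{PSW} is stated there as a series of propositions and algorithms, extended to Problem~\ref{prob:quad} in Section~7 of that paper. It has the following parts, and we prove all of them for both problems.
\begin{enumerate}
\item The optimal value is the least $\lambda$ for which the least value $\Phi(\lambda)$ of a parametric game is nonnegative (Proposition~\ref{p:value} below).
\item Optimality and unboundedness are certified by positional strategies (Propositions~\ref{p:opt} and~\ref{p:unb}).
\item For integer data, a finite optimal value has denominator at most $2$ in Problem~\ref{prob:lin} and at most $n+1$ in Problem~\ref{prob:quad}, and bisection finds it exactly (Propositions~\ref{p:int} and~\ref{p:bis}).
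\item Newton iterations reach the optimum in no more steps than player Max has strategies, and each step has a closed form (Propositions~\ref{p:newton} and~\ref{p:step}).
\end{enumerate}

The proof in~\cite{PSW} rests on three substantial theorems. These are the positional determinacy of MPG~\cite{EM}, the duality theorem for cycle-time vectors~\cite{GG}, and the solvability criterion of~\cite{AGG}, which in turn comes from Kohlberg's theorem on invariant half-lines~\cite{Koh}. It then examines the slopes of the value functions, and refers to~\cite{GKS} for the convergence of Newton's method. The recent bi-objective extension~\cite{HAM} has the same foundation. The elementary induction of Bj\"orklund, Sandberg and Vorobyov~\cite{BSV} simplifies the first of the three theorems.

We use none of the three. Their place is taken by Lemma~\ref{l:half}, whose proof needs only the convergence of monotone sequences. The rest consists of adding inequalities around cycles. Real data and infinite entries need no separate treatment, and no result is imported into the proofs.

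Several ingredients are borrowed. The equivalences of Proposition~\ref{p:alt} are known consequences of the theorems above; see also the tropical Farkas lemmas in~\cite{AGK,GP}. Lowering the violated coordinates of a vector is the idea of the alternating method~\cite{CGB} and, up to sign, of value iteration for energy games~\cite{BCDGR}. Potentials for MPG go back to~\cite{GKK}. Averaging an iterate with its image is Krasnoselskii--Mann damping, used in~\cite{GS,AGNT} to make value iteration converge. What we have not seen elsewhere is the use of damping in a \emph{divergent} iteration, to obtain a strict certificate of infeasibility from a single iterate. The count of parameters on a cycle in Proposition~\ref{p:int} is from~\cite{PSW}, and the argument that Newton's method never repeats a strategy is from~\cite{GKS}.

Section~\ref{s:prel} contains the lemma and its consequences for games. Section~\ref{s:mpg} treats the optimal value and the certificates, and Sections~\ref{s:bis} and~\ref{s:newton} treat the two algorithms. Section~\ref{s:ex} gives an example. The appendix recovers a formula of Krivulin that~\cite{PSW} uses and we do not need.

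\section{Preliminaries}\label{s:prel}

\subsection{Tropical linear algebra}

Cycles are always elementary. For $E\in\Rmax^{N\times N}$, let $\rho(E)$ be the greatest mean weight of a cycle in the digraph of finite entries of $E$, or $-\infty$ if there is no cycle. If $\rho(E)\le0$, deleting a cycle from a walk does not lower its weight. Hence $E^*=I\oplus E\oplus\dots\oplus E^{N-1}$ satisfies $E\otimes E^*\le E^*$. It follows that, for any $E$ and any real $\lambda$,
\begin{equation}\label{e:sub}
E\otimes z\le\lambda\otimes z\ \text{ for some }z\in\R^N\quad\Longleftrightarrow\quad\rho(E)\le\lambda .
\end{equation}
For $\Rightarrow$, add the inequalities around a cycle. For $\Leftarrow$, take $z=(\lambda^-\otimes E)^*\otimes0$. These standard facts~\cite{BCOQ,But} will serve only for explicit formulas.

\subsection{Two-sided systems and their games}

Let $A,B\in\Rmax^{M\times N}$. As in~\cite{PSW}, every column of $A$ and every row of $B$ is assumed to have a finite entry. For $z\in\R^N$, the system $A\otimes z\le B\otimes z$ says that $z\le f(z)$, where
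\begin{equation}\label{e:f}
f_j(z)=\min_{i\colon a_{ij}\in\R}\ \max_{l\colon b_{il}\in\R}\ (b_{il}-a_{ij}+z_l).
\end{equation}
The map $f\colon\R^N\to\R^N$ is continuous and monotone, and it commutes with adding a constant to all coordinates. Put
\[
\Phi(A,B)=\min_j\ \liminf_{k\to\infty}\ f^k_j(0)/k .
\]
In~\cite{PSW} this number is defined with limits, which exist by~\cite{GG}. We do not need their existence.

The game is played on a digraph $G$. Its nodes are the columns, owned by Min, and the rows, owned by Max. Each finite $a_{ij}$ gives an arc $j\to i$ of weight $-a_{ij}$, and each finite $b_{il}$ gives an arc $i\to l$ of weight $b_{il}$. A \emph{turn} is a walk $j\to i\to l$ from a node of Min; its weight is $b_{il}-a_{ij}$. A cycle $\gamma$ consists of $|\gamma|\le N$ turns and has total weight $w_\gamma$.

A \emph{strategy} $\sigma$ of Max selects an arc $i\to\sigma(i)$ at each of his nodes. The set of these strategies is $\Sigma$. Deleting his other arcs gives the digraph $G^\sigma$, and replacing the corresponding entries of $B$ by $-\infty$ gives the matrix $B^\sigma$. Strategies $\tau$ of Min and the digraphs $G_\tau$ are defined in the same way.

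\subsection{Iteration by half steps}

\begin{lemma}\label{l:half}
Suppose that no $z\in\R^N$ satisfies $z\le f(z)$. Then there are $y\in\R^N$, a nonempty set $S$ of nodes of Min and a strategy $\tau$ such that every turn $j\to i\to l$ of $G_\tau$ with $j\in S$ satisfies
\begin{equation}\label{e:strict}
b_{il}-a_{ij}<y_j-y_l\qquad\text{and}\qquad l\in S .
\end{equation}
\end{lemma}

\begin{proof}
Define a nonincreasing sequence by
\[
z^0=0,\qquad z^{k+1}=\min\Bigl(z^k,\ \tfrac12\bigl(z^k+f(z^k)\bigr)\Bigr).
\]
Call $j$ \emph{violated} at $z$ if $f_j(z)<z_j$. Only violated coordinates move. If $j$ is violated at $z^k$, it is still violated at $z^{k+1}$, because
\[
f_j(z^{k+1})\le f_j(z^k)<z_j^{k+1}.
\]
Let $S=\{j\colon z^k_j\to-\infty\}$. The other coordinates converge. So $S$ is nonempty, since otherwise the limit would satisfy $z\le f(z)$.

Take $y=z^k$ with $k$ so large that every $j\in S$ is violated, and that $y_j-y_l$ is below the weights of all turns whenever $j\in S$ and $l\notin S$. Let $\tau(j)$ attain the minimum in~\eqref{e:f} at $y$. A turn $j\to i\to l$ of $G_\tau$ with $j\in S$ then has $b_{il}-a_{ij}+y_l\le f_j(y)<y_j$. This is the inequality in~\eqref{e:strict}, and by the choice of $k$ it forces $l\in S$.
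\end{proof}

\begin{example}
Let $f(z)=(z_2-1,\ \min(z_1,z_2))$. Full steps $z\mapsto\min(z,f(z))$ give $(0,0)$, $(-1,0)$, $(-1,-1),\dots$, and the two coordinates are never violated together. One half step gives $y=(-\frac12,0)$, where $f(y)=(-1,-\frac12)$ and both are violated.
\end{example}

\begin{proposition}\label{p:alt}
The following are equivalent:
\begin{itemize}
\item[(a)] $A\otimes z\le B\otimes z$ for some $z\in\R^N$;
\item[(b)] $\Phi(A,B)\ge0$;
\item[(c)] for some $\sigma$, all cycles of $G^\sigma$ have nonnegative weight;
\item[(d)] for every $\tau$, every node of Min has access in $G_\tau$ to a cycle of nonnegative weight.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that (a) holds, and shift $z$ so that $z\le0$. Then $z\le f^k(z)\le f^k(0)$ for all $k$, which gives (b). Let $\sigma(i)$ be an index $l$ maximizing $b_{il}+z_l$. Every turn $j\to i\to l$ of $G^\sigma$ has $b_{il}-a_{ij}\ge z_j-z_l$, and adding around a cycle gives (c). Also (c) implies (d), since following $\sigma$ and $\tau$ from any node leads to a cycle common to $G^\sigma$ and $G_\tau$.

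Suppose that (a) fails. Take $y,S,\tau$ from Lemma~\ref{l:half}, and shift $y$ so that $y\ge0$. Adding~\eqref{e:strict} shows that all cycles of $G_\tau$ accessible from $S$ are negative. So (d) fails, and hence so does (c). Let $\delta>0$ be the least slack in~\eqref{e:strict}. Then $f^k_j(0)\le y_j-k\delta$ for all $j\in S$, by induction on $k$: with $i=\tau(j)$,
\[
f_j^{k+1}(0)\le\max_{l\colon b_{il}\in\R}(b_{il}-a_{ij}+y_l-k\delta)\le y_j-(k+1)\delta .
\]
So (b) fails too.
\end{proof}

Subtracting a real $\mu$ from all entries of $B$ lowers $\Phi(A,B)$ and every mean $w_\gamma/|\gamma|$ by $\mu$. Thus (b)$\Leftrightarrow$(c) says that $\Phi(A,B)\ge\mu$ exactly when all cycle means of some $G^\sigma$ are at least $\mu$. Applied to $(A,B^\sigma)$, where Max has only one strategy, and then to $(A,B)$, this gives
\begin{equation}\label{e:maxmin}
\Phi(A,B^\sigma)=\min_{\gamma\text{ in }G^\sigma}\frac{w_\gamma}{|\gamma|},\qquad
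\Phi(A,B)=\max_{\sigma\in\Sigma}\Phi(A,B^\sigma).
\end{equation}

\section{MPG representation of the two problems}\label{s:mpg}

\subsection{The parametric game}

The game of~\cite{PSW} is given, for real $\lambda$, by
\[
A=\begin{pmatrix}U&b\\ C&-\infty\\ -\infty&p\\ q^-&-\infty\end{pmatrix},\qquad
B(\lambda)=\begin{pmatrix}V&d\\ \lambda\otimes I&-\infty\\ \lambda\otimes I&-\infty\\ -\infty&\lambda\end{pmatrix},
\]
without the second block row in the case of Problem~\ref{prob:lin}. For $z\in\R^{n+1}$ put $x_j=z_j-z_{n+1}$. Reading the rows one by one, we get
\begin{equation}\label{e:system}
A\otimes z\le B(\lambda)\otimes z\quad\Longleftrightarrow\quad x\text{ is feasible and }F(x)\le\lambda .
\end{equation}
The assumption on finite entries loses nothing. A constraint with no finite coefficient on the right is either void or unsatisfiable. If column $j$ of $A$ has no finite entry, we add the constraint $z_j\le z_j$, which leaves $|\Sigma|$ unchanged.

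Write $\Phi(\lambda)=\Phi(A,B(\lambda))$ and $\Phi^\sigma(\lambda)=\Phi(A,B^\sigma(\lambda))$. Let $\lambda^*\in[-\infty,+\infty]$ be the infimum of $F$ over the feasible vectors. We call the rows after the first $m$ \emph{objective nodes}. A cycle $\gamma$ through $k_\gamma$ objective nodes has weight
\[
w_\gamma(\lambda)=s_\gamma+k_\gamma\lambda ,
\]
where $s_\gamma$ does not depend on $\lambda$. Put $\theta_\sigma=+\infty$ if $G^\sigma$ has a cycle with $k_\gamma=0$ and $s_\gamma<0$. Otherwise put
\begin{equation}\label{e:theta}
\theta_\sigma=\max\{-s_\gamma/k_\gamma\colon\ \gamma\text{ in }G^\sigma,\ k_\gamma>0\},\qquad\max\emptyset=-\infty .
\end{equation}

\begin{proposition}[cf.\ {\cite[Section 3.2]{PSW}}]\label{p:value}
We have $\lambda^*=\min_\sigma\theta_\sigma$. If $\lambda^*$ is finite, it is attained by a feasible vector. For real $\lambda$,
\begin{equation}\label{e:sign}
\Phi^\sigma(\lambda)\ge0\iff\lambda\ge\theta_\sigma,\qquad\qquad
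\Phi(\lambda)\ge0\iff\lambda\ge\lambda^* .
\end{equation}
\end{proposition}

\begin{proof}
By definition, $\lambda\ge\theta_\sigma$ means that all cycles of $G^\sigma$ are nonnegative at $\lambda$. By~\eqref{e:maxmin}, this means $\Phi^\sigma(\lambda)\ge0$. Proposition~\ref{p:alt} and~\eqref{e:system} now show that three conditions are equivalent: $\lambda\ge\min_\sigma\theta_\sigma$; $\Phi(\lambda)\ge0$; and $F(x)\le\lambda$ for some feasible $x$. The remaining claims follow.
\end{proof}

\subsection{Certificates and integer data}

\begin{proposition}[Optimality certificate, {\cite[Proposition 3.4]{PSW}}]\label{p:opt}
A real $\lambda$ equals $\lambda^*$ if and only if $\Phi(\lambda)\ge0$ and there are a strategy $\tau$ and a node $j$ of Min with the following property: each cycle of $G_\tau$ accessible from $j$ either has negative weight at $\lambda$, or has zero weight and contains an objective node.
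\end{proposition}

\begin{proof}
There are finitely many cycles. So for every sufficiently small $\epsilon>0$, the condition on a cycle $\gamma$ is the same as $w_\gamma(\lambda-\epsilon)<0$. The existence of $\tau$ and $j$ is then the failure of Proposition~\ref{p:alt}(d) at $\lambda-\epsilon$, which by~\eqref{e:sign} means $\lambda-\epsilon<\lambda^*$. Hence $\tau$ and $j$ exist exactly when $\lambda\le\lambda^*$. The condition $\Phi(\lambda)\ge0$ is the reverse inequality.
\end{proof}

\begin{proposition}[Unboundedness certificate, {\cite[Proposition 3.5]{PSW}}]\label{p:unb}
We have $\lambda^*=-\infty$ if and only if, for some $\sigma$, every cycle of $G^\sigma$ avoids the objective nodes and has nonnegative weight.
\end{proposition}

\begin{proof}
The condition on $\sigma$ says that $\theta_\sigma=-\infty$, and $\lambda^*=\min_\sigma\theta_\sigma$.
\end{proof}

The data are called \emph{integer} if all their finite entries are integers. Let $K=2$ for Problem~\ref{prob:lin} and $K=n+1$ for Problem~\ref{prob:quad}. Let $\Lambda$ be the set of rationals with denominator at most $K$.

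\begin{proposition}[{\cite[Proposition 3.6 and Section 7]{PSW}}]\label{p:int}
For integer data, every finite $\theta_\sigma$ lies in $\Lambda$. In particular $\lambda^*\in\Lambda$ if $\lambda^*$ is finite.
\end{proposition}

\begin{proof}
In~\eqref{e:theta} we have $s_\gamma\in\Z$ and $k_\gamma\le|\gamma|\le n+1$. In Problem~\ref{prob:lin}, every turn through an objective node starts or ends at node $n+1$ of Min, so $k_\gamma\le2$.
\end{proof}

\begin{remark}
For Problem~\ref{prob:lin}, rounding gives half-integrality with no graph at all. Let $\phi\colon\R\to\frac12\Z$ be nondecreasing and odd, with $\phi(t+1)=\phi(t)+1$. It fixes the integers and commutes with maxima and integer shifts. So, applied to each coordinate, it preserves feasibility, and $F(\phi(x))=\phi(F(x))$ when $F(x)$ is finite. One such map sends each interval $(r,r+1)$, $r\in\Z$, to its midpoint. Another does so for each $(r-\frac12,r+\frac12)$. Both fix the endpoints, and one of the two has $\phi(F(x))\le F(x)$. Thus it suffices to minimize over $x\in(\frac12\Z)^n$.
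\end{remark}

\section{Bisection method}\label{s:bis}

In this section the data are integer, and $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding down and up to $\Lambda$.

\begin{algo}[Bisection, {\cite[Algorithm 1]{PSW}}]\label{a:bis}
Start from $\alpha,\beta\in\Lambda$ with $\alpha\le\lambda^*\le\beta$. While $\alpha<\beta$, put $\mu=(\alpha+\beta)/2$, and replace $\beta$ by $\lfloor\mu\rfloor$ if $\Phi(\mu)\ge0$, or $\alpha$ by $\lceil\mu\rceil$ if $\Phi(\mu)<0$. Return $\alpha$.
\end{algo}

\begin{proposition}\label{p:bis}
Algorithm~\ref{a:bis} returns $\lambda^*$. From an interval of length $L>0$ it takes at most $1+\log_2(K^2L)$ steps.
\end{proposition}

\begin{proof}
By~\eqref{e:sign} and $\lambda^*\in\Lambda$, each step preserves $\alpha\le\lambda^*\le\beta$. Each step at least halves $\beta-\alpha$, and distinct points of $\Lambda$ differ by at least $1/K^2$.
\end{proof}

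The starting values in~\cite{PSW} are $\beta=\lfloor F(x)\rfloor$ for a feasible $x$, and $\alpha=\max(\rho(C),\frac12(q^-\otimes p))$, assumed finite. Both lie in $\Lambda$. They enclose $\lambda^*$, since every $x$ has $F(x)\ge\rho(C)$ by~\eqref{e:sub}, and $2F(x)\ge(p_j-x_j)+(x_j-q_j)$ for all $j$.

\section{Newton iterations}\label{s:newton}

\subsection{Formulation and convergence}

A strategy $\sigma$ is \emph{optimal} at $\lambda$ if $\Phi^\sigma(\lambda)=\Phi(\lambda)$. It is \emph{left-optimal} at $\lambda$ if it is optimal throughout $[\lambda-\epsilon,\lambda]$ for some $\epsilon>0$. Both kinds exist by~\eqref{e:maxmin}. Indeed, choose $\epsilon$ so that no two distinct affine functions $w_\gamma(\cdot)/|\gamma|$ meet in $[\lambda-\epsilon,\lambda)$. Then the cycles and the strategy that attain the extrema in~\eqref{e:maxmin} at $\lambda-\epsilon$ attain them on all of $[\lambda-\epsilon,\lambda]$.

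\begin{algo}[Newton iterations, {\cite[Algorithms 2 and 3]{PSW}}]\label{a:newton}
Start from a real $\lambda_1\ge\lambda^*$, such as $F(x)$ for a feasible $x$. For $k=1,2,\dots$:
\begin{enumerate}
\item Choose $\sigma_k$ left-optimal at $\lambda_k$. For integer data, one may instead choose $\sigma_k$ optimal at $\lambda_k^{[-]}$, the greatest element of $\Lambda$ strictly below $\lambda_k$.
\item Put $\lambda_{k+1}=\inf\{\lambda\colon\Phi^{\sigma_k}(\lambda)\ge0\}$, which is $\theta_{\sigma_k}$.
\item If $\lambda_{k+1}=-\infty$, return $-\infty$. If $\lambda_{k+1}\ge\lambda_k$, return $\lambda_k$.
\end{enumerate}
\end{algo}

\begin{proposition}[{\cite[Proposition 5.1 and Section 5.2]{PSW}}]\label{p:newton}
The iterates of Algorithm~\ref{a:newton} reach $\lambda^*$ in at most $|\Sigma|$ steps, and the algorithm returns $\lambda^*$.
\end{proposition}

\begin{proof}
All iterates are at least $\lambda^*=\min_\sigma\theta_\sigma$. So once an iterate equals $\lambda^*$, the stopping test returns it. Suppose that $\lambda_k>\lambda^*$. Then $\sigma_k$ is optimal at some real $\mu$ with $\lambda^*\le\mu<\lambda_k$. Under the first rule, take $\mu$ close to $\lambda_k$. Under the second, take $\mu=\lambda_k^{[-]}$ and use Proposition~\ref{p:int}. By~\eqref{e:sign} we have $\Phi^{\sigma_k}(\mu)=\Phi(\mu)\ge0$, and so
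\[
\lambda_{k+1}=\theta_{\sigma_k}\le\mu<\lambda_k .
\]
Until $\lambda^*$ is reached, the numbers $\theta_{\sigma_k}$ therefore decrease strictly, and no strategy occurs twice.
\end{proof}

\subsection{Computing a step and an optimal point}

Fix $\sigma$, and define two matrices of order $n+1$ by
\[
Q=\begin{pmatrix}C&p\\ q^-&-\infty\end{pmatrix},\qquad
R_{lj}=\max\{a_{ij}-b_{il}\colon\ i\le m,\ \sigma(i)=l\},
\]
where $C=-\infty$ for Problem~\ref{prob:lin}. The next formula is a compact form of Krivulin's trace formula~\cite[Theorem 3]{Kri12}. Eliminating $R$ by its star is a standard device for timed event graphs~\cite{BCOQ}.

\begin{proposition}\label{p:step}
If $\rho(R)>0$ then $\theta_\sigma=+\infty$. Otherwise $\theta_\sigma=\rho(Q\otimes R^*)$. If $\theta_\sigma$ is finite, then $z=(R\oplus\theta_\sigma^-\otimes Q)^*\otimes0$ satisfies $A\otimes z\le B(\theta_\sigma)\otimes z$.
\end{proposition}

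\begin{proof}
The system $A\otimes z\le B^\sigma(\lambda)\otimes z$ reads
\begin{equation}\label{e:RQ}
R\otimes z\le z,\qquad Q\otimes z\le\lambda\otimes z .
\end{equation}
By Propositions~\ref{p:alt} and~\ref{p:value}, it has a finite solution exactly when $\lambda\ge\theta_\sigma$. If $\rho(R)>0$ it never has one, by~\eqref{e:sub}.

Let $\rho(R)\le0$. A solution of~\eqref{e:RQ} has $R^*\otimes z=z$, so $Q\otimes R^*\otimes z\le\lambda\otimes z$. Conversely, if $v$ is finite and $Q\otimes R^*\otimes v\le\lambda\otimes v$, then $z=R^*\otimes v\ge v$ solves~\eqref{e:RQ}. Hence~\eqref{e:sub} gives $\theta_\sigma=\rho(Q\otimes R^*)$. Finally,~\eqref{e:RQ} says $(R\oplus\lambda^-\otimes Q)\otimes z\le z$. At $\lambda=\theta_\sigma$ the stated vector solves this, as in~\eqref{e:sub}, and $B^\sigma(\lambda)\le B(\lambda)$.
\end{proof}

If $\lambda^*$ is finite, any $\sigma$ optimal at $\lambda^*$ has $\theta_\sigma=\lambda^*$ by Proposition~\ref{p:value}. Then Proposition~\ref{p:step} and~\eqref{e:system} give an optimal vector $x$, which completes both algorithms.

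Given $\sigma$, the step takes $O(mn+n^3)$ operations, using the Floyd--Warshall algorithm for $R^*$ and Karp's algorithm for $\rho$ (see~\cite{But}). The formula used in~\cite{PSW} for Problem~\ref{prob:quad} takes $O(n^5)$. As in~\cite{PSW}, finding the strategies is left to an MPG solver.

\section{Example}\label{s:ex}

The instance of Problem~\ref{prob:lin} in~\cite[Section 6.1]{PSW} is to minimize $\max(-x_1,\,x_1+1,\,x_2)$ subject to
\[
x_2-2\le\max(x_1+1,\,x_2),\qquad x_1+3\le\max(x_2+1,\,1).
\]
The strategies used there send the two constraint rows first to columns $(1,3)$ and then to columns $(2,2)$. The corresponding matrices $Q\otimes R^*$ are
\[
\begin{pmatrix}2&-1&0\\ -\infty&-\infty&-\infty\\ 1&0&-\infty\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}-\infty&-\infty&0\\ -\infty&-\infty&-\infty\\ 2&0&-\infty\end{pmatrix}.
\]
Their greatest cycle means are $2$ and $1$, the Newton iterates found in~\cite{PSW}. For the second strategy, Proposition~\ref{p:step} gives $z=(0,2,1)$, and hence the optimal vector $x=(-1,1)$.

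\appendix
\section{Krivulin's formula for alcoved polyhedra}

For Problem~\ref{prob:lin}, the Newton step in~\cite{PSW} uses a formula of Krivulin~\cite{Kri13b}, restated as~\cite[Proposition 3.1]{PSW}. For completeness we derive it, essentially by Krivulin's method. Let $U\in\Rmax^{n\times n}$, $g\in\Rmax^n$ and $h\in(\R\cup\{+\infty\})^n$ satisfy $\rho(U)\le0$ and $U^*\otimes g\le h$. We minimize $x^-\otimes p\oplus q^-\otimes x$ over $x\in\R^n$ with $g\le x\le h$ and $U\otimes x\le x$.

Put $g_\lambda=g\oplus\lambda^-\otimes p$ and $h_\lambda=\min(h,\lambda\otimes q)$. The admissible $x$ with objective at most $\lambda$ are those with $g_\lambda\le x\le h_\lambda$ and $U\otimes x\le x$. They form the set
\begin{equation}\label{e:set}
\{U^*\otimes v\colon\ v\in\R^n,\ g_\lambda\le v,\ h_\lambda^-\otimes U^*\otimes v\le0\}.
\end{equation}
For one inclusion take $v=x$, and for the other use $I\le U^*$ and $U\otimes U^*\le U^*$. This set is nonempty exactly when $h_\lambda^-\otimes U^*\otimes g_\lambda\le0$, since the infinite entries of $g_\lambda$ can be replaced by very negative numbers. The product expands into four terms. One is $h^-\otimes U^*\otimes g$, which is nonpositive by assumption. The other three are nonpositive exactly when
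\[
\lambda\ge\theta:=\max\bigl(\tfrac12(q^-\otimes U^*\otimes p),\ h^-\otimes U^*\otimes p,\ q^-\otimes U^*\otimes g\bigr).
\]
So $\theta$ is the optimal value. If it is finite, the optimal vectors are given by~\eqref{e:set} with $\lambda=\theta$.

\end{document}
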